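# SECOND ORDER NECESSARY AND SUFFICIENT CONDITIONS ON THE EXTENDED CRITICAL CONE FOR $L^p$-BOUNDED HESSIANS, WITH APPLICATIONS TO CONTROL THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization in $L^\infty$ under pointwise bounds and finitely many functional constraints. We assume two-norm Taylor expansions, and either a strict qualification condition or a unique multiplier and bounded constraint gradients. Casas and Tröltzsch proved that coercivity of the Hessian of the Lagrangian on an extended critical cone implies quadratic growth in $L^2$ on an $L^\infty$-neighbourhood. We weaken their condition by adding to the Hessian an explicit nonnegative term, which comes from nearly active bounds. If the Hessian is bounded on $L^p$ for some $p>2$, or is a norm limit of such operators, the weakened condition is also necessary and gives the best growth constant. No compactness, weak lower semicontinuity or Legendre property is required. Examples show that neither the new term nor the $L^p$ assumption can be omitted. We apply the results to control delays and, for bounded state and adjoint gradients, to control in the coefficient of an elliptic equation.

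**Key words.** Second order conditions, quadratic growth, extended critical cone, two-norm discrepancy

**AMS subject classifications.** 49K27, 49K20, 90C46, 90C48

## 1. Introduction

Given a finite measure space $(X,\mathcal S,\mu)$, bounds $u_a,u_b\in L^\infty(X)$ and real functionals $J,G_1,\dots,G_m$ on $L^\infty(X)$, consider

$$
\text{(P)}\quad\begin{cases}\text{Minimize } J(u),\\ u_a\le u\le u_b\ \text{ a.e. in } X,\\ G_j(u)=0,\quad 1\le j\le m_1,\\ G_j(u)\le 0,\quad m_1<j\le m.\end{cases}
$$

We write $\|\cdot\|_p$ for the norm of $L^p(X)$ and $\|\cdot\|=\|\cdot\|_2$. Our question is when a stationary point $\bar u$ has *quadratic growth*, that is, when there are $\delta,r>0$ such that

$$
J(u)\ge J(\bar u)+\tfrac{\delta}{2}\|u-\bar u\|^2\quad\text{for all feasible } u \text{ with } \|u-\bar u\|_\infty\le r. \tag{1.1}
$$

Let $d$ be the gradient and $Q$ the Hessian form of the Lagrangian at $\bar u$. Let $C^\tau$ be the cone of directions that satisfy the linearized constraints and vanish where $|d|>\tau$; see (2.4). Under a linear independence assumption, Casas and Tröltzsch [3, Theorem 3.1, Corollary 3.3] derived (1.1) from

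$$
\exists\,\tau,\delta>0:\qquad Q(h)\ge\delta\|h\|^2\quad\forall h\in C^\tau. \tag{1.2}
$$

Their theorem requires no compactness. Their necessary condition, however, concerns only $C^0$, and an example of Dunn shows that coercivity on $C^0$ is not sufficient [3, Remark 3.4].

This gap has been studied under structural hypotheses on $Q$. For Legendre forms and similar classes, positivity on the critical cone is enough. See Bonnans and Zidani [2], Casas and Tröltzsch [4], and Wachsmuth [14], who also admits several multipliers. The no-gap theorem of Christof and Wachsmuth [5] assumes weak lower semicontinuity and a nondegeneracy condition. When $Q$ is a multiplication operator plus a compact one, pointwise conditions can replace the enlargement of the cone. See Dunn and Tian [7], Dunn [6], Bonnans and Osmolovskii [1], and Osmolovskii [13].

These structures are generally absent when the control is delayed or enters a leading coefficient, since $Q$ then contains shifts or singular integrals. For such Hessians the sufficient conditions known to us are (1.2) and coercivity on approximate critical cones, as in [14, Theorem 4.4]. We know of no converse. We replace (1.2) by

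$$
\exists\,\tau,\delta>0:\qquad Q(h)+2\rho(h)\int_X|d||h|\,d\mu\ \ge\ \delta\|h\|^2\quad\forall h\in C^\tau \text{ with }\rho(h)<\infty, \tag{1.3}
$$

where $\rho$ is the Minkowski functional of the nearly active bounds; see (2.6). Our assumptions (H1)–(H3) are weaker than those of [3, Theorem 3.1], and they admit bang-bang controls together with functional constraints. Under them we prove the following.

* Condition (1.3) implies quadratic growth (Theorem 3.1).
* If $Q$ also satisfies the $L^p$ assumption (H4), then (1.3) is equivalent to quadratic growth, with the same best constant. If in addition no bound is nearly active, (1.2) itself is necessary (Theorem 2.1, Corollary 3.2).
* Under (H4) and strict qualification, coercivity of $Q$ alone is sufficient on cones smaller than $C^\tau$ (Theorem 3.3).

Remarks 3.4 and 3.5 show that the added term and (H4) cannot be omitted. We do not treat nonunique multipliers. In that case a condition with one fixed multiplier need not be necessary [14, Section 5.1].

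The main tool is Lemma 2.4, which localizes a direction to a bounded range of amplitudes and takes the place of compactness. It combines two known devices: averaging over windows, as in Lieb and Solovej [11, Appendix A], and off-diagonal decay between dyadic layers, as in Keel and Tao [8]. The description of growth constants through sequences of variations goes back to Levitin, Milyutin and Osmolovskii [10]. The idea that a small gradient can offset negative curvature appears in the Hamiltonian growth conditions of [1, 13] and in the nondegeneracy condition of [5].

Section 4 contains two control problems, and Section 5 checks the assumptions for them.

## 2. Necessary Optimality Conditions

Integrals are taken over $X$ with respect to $\mu$, pointwise relations hold almost everywhere, and $|z|$ denotes the $\ell^1$-norm on $\mathbb R^m$. Fix a feasible $\bar u$. The functionals need only be defined near $\bar u$. Put

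$$
a=\bar u-u_a,\qquad b=u_b-\bar u,\qquad B=\{h\in L^\infty(X):-a\le h\le b\},
$$

$$
\mathcal R_t=\{h\in L^\infty(X): h\ge0\text{ on }\{a\le t\},\ h\le 0\text{ on }\{b\le t\}\},\qquad \mathcal R=\bigcup_{t>0}\mathcal R_t .
$$

The set $B$ is convex, $0\in B\subset\mathcal R_0$, and

$$
k\in\mathcal R_t,\ t>0\quad\Longrightarrow\quad k\in(\|k\|_\infty/t)\,B. \tag{2.1}
$$

**(H1)** $J$ is differentiable at $\bar u$, with $J'(\bar u)h=\int fh$ for some $f\in L^2(X)$. There are $r_*,M>0$ and $g_j\in L^2(X)$ such that, on the ball $\|h\|_\infty\le r_*$, the maps $h\mapsto G_j(\bar u+h)$ are continuous and

$$
\Big|G_j(\bar u+h)-G_j(\bar u)-\int g_jh\Big|\le M\|h\|^2 .
$$

Inactive inequalities play no role near $\bar u$. We discard them, so that $G_j(\bar u)=0$ for all $j$. A *multiplier* is a vector $\lambda\in\mathbb R^m$ with $\lambda_j\ge0$ for $j>m_1$ such that $f+\sum_j\lambda_jg_j$ is nonnegative on $\{b>0\}$ and nonpositive on $\{a>0\}$. Throughout, we suppose that a multiplier $\bar\lambda$ is given, and we set

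$$
L=J+\sum_j\bar\lambda_jG_j,\qquad d=f+\sum_j\bar\lambda_jg_j,\qquad g=\sum_j|g_j| .
$$

**(H2)** There is a symmetric bilinear form $Q$ on $L^2(X)$ with $|Q(h,k)|\le M\|h\|\|k\|$ such that, writing $Q(h)=Q(h,h)$,

$$
L(\bar u+h)=L(\bar u)+\int dh+\tfrac12Q(h)+o(\|h\|^2)\qquad\text{as }\|h\|_\infty\to0 .
$$

By Taylor's formula, assumptions (A1) and (A3) of [3] imply (H1) and (H2). Define

$$
\Phi(h)=Q(h)+2\int|d||h| .
$$

Since $dh=|d||h|$ for $h\in\mathcal R_0$, feasible points $\bar u+h$ satisfy

$$
2\,[J(\bar u+h)-J(\bar u)]=\Phi(h)+2\sum_{j>m_1}\bar\lambda_j|G_j(\bar u+h)|+o(\|h\|^2). \tag{2.2}
$$

Let $W=\{j>m_1:\bar\lambda_j=0\}$, and let $E$ consist of the other indices. We measure the violation of the linearized constraints by $\nu(h)=|\zeta(h)|$, where

$$
\zeta_j(h)=-\int g_jh\quad(j\in E),\qquad \zeta_j(h)=-\Big(\int g_jh\Big)^+\quad(j\in W). \tag{2.3}
$$

The function $\nu$ is sublinear, and $\nu(h)\le\int g|h|$. For $\tau\ge0$, the cones of [3] are

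$$
C^\tau=\{h\in\mathcal R_0:\ \nu(h)=0,\ h=0\text{ on }X^\tau\},\qquad X^\tau=\{|d|>\tau\}. \tag{2.4}
$$

We say that $k$ *attains* $z\in\mathbb R^m$ if $\int g_jk=z_j$ for $j\in E$ and $\int g_jk\le z_j$ for $j\in W$. If $k$ attains $\zeta(h)$, then $\nu(h+k)=0$.

**(H3)** One of the following holds.

(a) Every $z\in\mathbb R^m$ is attained by some $k\in\mathcal R$ that vanishes on $X^0$.

(b) All $g_j$ belong to $L^\infty(X)$, and $\bar\lambda$ is the only multiplier.

Case (a) is a form of the strict qualification condition used in [2]. It follows from the regularity assumption [3, (2.1)], on taking $k=\sum_j z_jh_j$ with the functions $h_j$ given there. Case (b) allows $d\ne0$ almost everywhere. For $m=0$, (H3) is void.

**(H4)** For every $\beta>0$ there are $p\in(2,\infty)$, $K>0$ and a symmetric bilinear form $\tilde Q$ on $L^\infty(X)$ such that, with $p'=p/(p-1)$,

$$
|\tilde Q(h,k)|\le K\|h\|_p\|k\|_{p'},\qquad |Q(h)-\tilde Q(h)|\le\beta\|h\|^2\qquad\forall h,k\in L^\infty(X). \tag{2.5}
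$$

If the operator associated with $Q$ is bounded on $L^p(X)$ for one $p\in(2,\infty)$, we can take $\tilde Q=Q$.

Now fix any $\varepsilon>0$ and define, with the convention $\inf\emptyset=+\infty$,

$$
\rho(h)=\inf\{r\ge0:\ h\ge-ra\text{ on }\{a\le\varepsilon\},\ \ h\le rb\text{ on }\{b\le\varepsilon\}\}. \tag{2.6}
$$

This function is sublinear, is at most $1$ on $B$, and does not increase when $h$ is multiplied by a characteristic function. Moreover,

$$
\rho(h)\le1,\quad\|h\|_\infty\le\varepsilon\quad\Longrightarrow\quad h\in B. \tag{2.7}
$$

For $\rho(h)<\infty$ put $\Theta(h)=2\rho(h)\int|d||h|$, which is positively homogeneous of degree two. We shall compare the constants

$$
\sigma=\sup_{\tau>0}\sigma_\tau,\qquad \sigma_\tau=\inf\{Q(h)+\Theta(h):\ h\in C^\tau,\ \|h\|=1,\ \rho(h)<\infty\},
$$

$$
\gamma=\lim_{r\downarrow0}\ \inf\Big\{\frac{2\,[J(u)-J(\bar u)]}{\|u-\bar u\|^2}:\ u\text{ feasible},\ 0<\|u-\bar u\|_\infty\le r\Big\}.
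$$

Both lie in $[-M,+\infty]$; for $\gamma$ this follows from (2.2). Property (1.1) means $\gamma>0$, and (1.3) means $\sigma>0$.

**THEOREM 2.1.** *Under* (H1)–(H4) *we have $\sigma\ge\gamma$. In particular, $\sigma\ge0$ if $\bar u$ is a local solution of* (P) *in $L^\infty(X)$, and quadratic growth implies* (1.3).

The proof rests on three lemmas. The first provides corrections that cost little to first order. Its case (b) is an approximate version of the finite dimensional equivalence between uniqueness of the multiplier and strict qualification, due to Kyparisis [9].

**LEMMA 2.2.** *Assume* (H1) *and* (H3)*, and let $\tau,\omega>0$. In case* (a) *the values $\tau=0$ and $\omega=0$ are also allowed. Then there are $c,t_0>0$ and a continuous map $k:\mathbb R^m\to L^\infty(X)$ such that $k(z)$ belongs to $\mathcal R_{t_0}$, vanishes on $X^\tau$, attains $z$, and satisfies*

$$
\|k(z)\|_\infty+\|k(z)\|\le c|z|,\qquad\int|d||k(z)|\le\omega|z| .
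$$

*Proof.* Let $Z$ be the set of vectors attained by some $k\in\mathcal R$ with $k=0$ on $X^\tau$ and $\int|d||k|\le\omega$. It is enough to show $Z=\mathbb R^m$. Indeed, we can then choose such functions $k_i^\pm$ attaining the vectors $\pm e_i$ and put $k(z)=\sum_i(z_i^+k_i^++z_i^-k_i^-)$.

In case (a) there is nothing more to prove. In case (b), suppose $Z\ne\mathbb R^m$. Since $Z$ is convex and contains $0$, there are $\xi\ne0$ and $\beta\ge0$ with $\xi\cdot z\ge-\beta$ on $Z$. For $j\in W$ and $s>0$, the function $k=0$ attains $se_j$. Hence $\xi_j\ge0$ for $j\in W$.

Put $g_\xi=\sum_j\xi_jg_j$. By scaling $k$, we obtain

$$
\int g_\xi k\ge-\frac\beta\omega\int|d||k|\qquad\text{for all }k\in\mathcal R\text{ vanishing on }X^\tau .
$$

Take $k=\chi_S$ with $S\subset\{b>t\}\setminus X^\tau$, and $k=-\chi_S$ with $S\subset\{a>t\}\setminus X^\tau$, for arbitrary $t>0$. On $X^\tau$ use $|g_\xi|\le\|g_\xi\|_\infty|d|/\tau$. With $K=\max\{\beta/\omega,\|g_\xi\|_\infty/\tau\}$, this gives

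$$
g_\xi\ge-K|d|\ \text{ on }\{b>0\},\qquad g_\xi\le K|d|\ \text{ on }\{a>0\}.
$$

Thus $\bar\lambda+s\xi$ is a multiplier for small $s>0$, contrary to (b). □

**LEMMA 2.3.** *Assume* (H1)–(H3)*, and let $A<\gamma$ be real. There is $\eta\in(0,\varepsilon]$ with the following property. If $v_n\in B\setminus\{0\}$, $\|v_n\|_\infty\le\eta$, $\|v_n\|\to0$, and*

$$
\nu(v_n)=o(\|v_n\|)\ \text{ in case (a)},\qquad \nu(v_n)=O(\|v_n\|^2)\ \text{ in case (b)}, \tag{2.8}
$$

*then $\liminf_n\Phi(v_n)/\|v_n\|^2\ge A$.*

*Proof.* By (2.2) and the definition of $\gamma$, we can choose $0<\eta\le\min\{\varepsilon,r_*/2\}$ such that

$$
\Phi(h)\ge A\|h\|^2 \tag{2.9}
$$

whenever $\|h\|_\infty\le2\eta$, the point $\bar u+h$ is feasible, and $G_j(\bar u+h)=0$ for all $j\in E$.

Given $(v_n)$, take $k$ from Lemma 2.2 with $\tau=1$. Use $\omega=0$ in case (a) and an arbitrary $\omega>0$ in case (b). Put

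$$
s_n=\nu(v_n)+4mM\|v_n\|^2=o(\|v_n\|),\qquad\vartheta_n=cs_n/t_0,\qquad h_n(z)=(1-\vartheta_n)v_n+k(z).
$$

Let $n$ be large and $|z|\le s_n$. By (2.1), $k(z)\in\vartheta_nB$, so $h_n(z)\in B$ by convexity. Also $\|h_n(z)\|_\infty\le2\eta$ and $\|h_n(z)\|\le2\|v_n\|$. By (H1), the continuous map $T$ with components

$$
T_j(z)=\zeta_j\big((1-\vartheta_n)v_n\big)-\Big[G_j(\bar u+h_n(z))-\int g_jh_n(z)\Big]
$$

sends the ball $\{|z|\le s_n\}$ into itself. Brouwer's theorem gives a fixed point $z_n$.

Write $h_n=h_n(z_n)$. Since $k(z_n)$ attains $z_n=T(z_n)$, we have $G_j(\bar u+h_n)=0$ for $j\in E$ and $G_j(\bar u+h_n)\le0$ for $j\in W$. So (2.9) applies to $h_n$. As $\|h_n-v_n\|=o(\|v_n\|)$, it yields

$$
A\|v_n\|^2\le\Phi(v_n)+2\omega s_n+o(\|v_n\|^2).
$$

This settles case (a). In case (b), $s_n/\|v_n\|^2$ is bounded independently of $\omega$, and we let $n\to\infty$ and then $\omega\to0$. □

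A direction in $C^\tau$ may take values of very different sizes. If we scale it into a small $L^\infty$-ball, the linear part of $\Phi$ may then dominate $Q$. The next lemma removes this obstacle.

**LEMMA 2.4.** *Assume* (H1), (H2) *and* (H4)*, and let $A\in\mathbb R$ and $\beta>0$. There are $R>1$ and $\theta\in(0,1]$ with the following property. For every $t>0$ and every $h\in L^\infty(X)\setminus\{0\}$ with $\Phi(h)\le A\|h\|^2$, there is $v\neq0$ with $\Phi(v)\le(A+\beta)\|v\|^2$ of one of these types:*

(I) *$v=h\chi_{\{|h|\le s\}}$, where $t\le s\le Rt$ and $\|v\|\ge\theta\|h\|$;*

(II) *$v=h\chi_{\{s<|h|\le Rs\}}$, where $s\ge t$.*

*Proof.* Take $\tilde Q,p,K$ from (H4) with $\beta/8$ in place of $\beta$, and let $\alpha=1-2/p=2/p'-1>0$. Split $h$ into the layers

$$
h_0=h\chi_{\{|h|\le t\}},\qquad h_i=h\chi_{\{2^{i-1}t<|h|\le2^it\}}\quad(i\ge1).
$$

Only finitely many are nonzero. For $0\le i<j$ we have

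$$
\|h_i\|_p\le(2^it)^{\alpha}\|h_i\|^{2/p},\qquad\|h_j\|_{p'}\le(2^{j-1}t)^{-\alpha}\|h_j\|^{2/p'} .
$$

Hence (2.5) and Young's inequality give

$$
|\tilde Q(h_i,h_j)|\le K\,2^{-\alpha(j-i-1)}\Big(\frac{\|h_i\|^2}{p}+\frac{\|h_j\|^2}{p'}\Big). \tag{2.10}
$$

For an integer $N\ge1$ define the windows $v_l=\sum_{l-N<i\le l}h_i$, $l\ge0$, where $h_i=0$ for $i<0$. Two indices $i,j\ge0$ occur together in exactly $(N-|i-j|)^+$ windows. Since the layers have disjoint supports,

$$
\frac1N\sum_l\|v_l\|^2=\|h\|^2,\qquad\frac1N\sum_l\int|d||v_l|=\int|d||h| . \tag{2.11}
$$

Furthermore, by (2.10),

$$
\Big|\tilde Q(h)-\frac1N\sum_l\tilde Q(v_l)\Big|\le\frac2N\sum_{i<j}(j-i)\,|\tilde Q(h_i,h_j)|\le\frac{2K}{N(1-2^{-\alpha})^2}\,\|h\|^2 .
$$

Fix $N$ so that the last constant is at most $\beta/4$, and put $R=2^N$. By (2.11), replacing $\tilde Q$ with $Q$ adds an error of at most $\frac\beta4\|h\|^2$. Therefore

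$$
\frac1N\sum_l\big[\Phi(v_l)-(A+\beta)\|v_l\|^2\big]\le-\frac\beta2\|h\|^2. \tag{2.12}
$$

Choose $\theta\in(0,1]$ with $(M+|A|+\beta)\theta^2<\beta/2$. At most $N$ indices satisfy both $l<N$ and $\|v_l\|<\theta\|h\|$. Their total contribution to the left side of (2.12) exceeds $-\frac\beta2\|h\|^2$. So the bracket is negative for some other index $l$, and then $v_l\ne0$. This window is of type (I) with $s=2^lt$ if $l<N$, and of type (II) with $s=2^{l-N}t$ if $l\ge N$. □

*Proof of Theorem 2.1.* Suppose $\sigma<\gamma$. Choose $\beta>0$ with $\sigma+4\beta<\gamma$, and put $A=\sigma+2\beta$. Take $\eta$ from Lemma 2.3 for the number $A+2\beta$. Take $R,\theta$ from Lemma 2.4 for $A$ and $\beta$, and set $t=\eta/R$.

(i) *Normalized directions.* Let $\tau_n=n^{-2}$. Since $\sigma_{\tau_n}\le\sigma$, there are $h_n\in C^{\tau_n}\setminus\{0\}$ with $\rho(h_n)<\infty$ and

$$
Q(h_n)+\Theta(h_n)\le(\sigma+\beta)\|h_n\|^2 .
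$$

By homogeneity we may assume $\max\{\rho(h_n),\,n\|h_n\|\}=1$. If $\rho(h_n)=1$, then $\Phi(h_n)=Q(h_n)+\Theta(h_n)$. Otherwise $\|h_n\|=1/n$, and

$$
\int|d||h_n|\le\tau_n\,\mu(X)^{1/2}\|h_n\|=n^{-1}\mu(X)^{1/2}\|h_n\|^2 .
$$

In either case $\Phi(h_n)\le A\|h_n\|^2$ for large $n$.

(ii) *Localization.* Apply Lemma 2.4 to $h_n$ and $t$, obtaining $v_n$ and $s_n$. Put $w_n=v_n$ for type (I) and $w_n=(t/s_n)v_n$ for type (II). Then

$$
\|w_n\|_\infty\le\eta,\qquad\rho(w_n)\le1,\qquad0<\|w_n\|\le1/n,
$$

so $w_n\in B$ by (2.7).

For type (II), the inequality $Q(v_n)\le\Phi(v_n)$ gives $Q(w_n)\le(A+\beta)\|w_n\|^2$. Moreover $|w_n|>t$ wherever $w_n\ne0$, so $\int|d||w_n|\le(\tau_n/t)\|w_n\|^2$. For both types we conclude

$$
\Phi(w_n)\le(A+\beta+2\tau_n/t)\,\|w_n\|^2. \tag{2.13}
$$

(iii) *The linearized constraints.* The set $S_n=\{|h_n|>t\}$ has measure at most $(nt)^{-2}$. Put $q_n=h_n-w_n$ for type (I) and $q_n=w_n$ for type (II). Since $\nu(h_n)=0$, in both cases $\nu(w_n)\le\int g|q_n|$.

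The function $q_n$ vanishes outside $S_n$, and its nonzero values exceed $t$ in modulus. Also $\|q_n\|\le\|w_n\|/\theta$. Hence

$$
\nu(w_n)\le\theta^{-1}\|g\chi_{S_n}\|\,\|w_n\|=o(\|w_n\|).
$$

In case (b) we have in addition

$$
\nu(w_n)\le\|g\|_\infty\|q_n\|_1\le\|g\|_\infty\,t^{-1}\theta^{-2}\|w_n\|^2 .
$$

Thus $(w_n)$ satisfies (2.8). Lemma 2.3 gives $\liminf\Phi(w_n)/\|w_n\|^2\ge A+2\beta$, which contradicts (2.13). □

## 3. Sufficient Optimality Conditions

The reverse inequality does not need (H4). Since $\Theta\ge0$, the next theorem contains [3, Theorem 3.1 and Corollary 3.3]. As in [3], the proof moves $u-\bar u$ into the cone by a truncation and a finite dimensional correction.

**THEOREM 3.1.** *Under* (H1)–(H3) *we have $\gamma\ge\sigma$. In particular, if* (1.3) *holds with the constant $\delta$, then* (1.1) *holds with every smaller positive constant and a suitable $r>0$.*

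*Proof.* We may assume $\gamma<\infty$. We fix $\tau>0$ and show $\sigma_\tau\le\gamma$.

(i) *A sequence realizing $\gamma$.* Choose feasible points $\bar u+h_n$ with $h_n\ne0$, $\|h_n\|_\infty\to0$ and

$$
2\,[J(\bar u+h_n)-J(\bar u)]/\|h_n\|^2\to\gamma .
$$

By (2.2) and $Q(h_n)\ge-M\|h_n\|^2$, both $\int|d||h_n|$ and $G_j(\bar u+h_n)$, $j\in E$, are $O(\|h_n\|^2)$. Using also (H1) and $G_j(\bar u+h_n)\le0$ for $j\in W$, we get

$$
\Phi(h_n)\le(\gamma+o(1))\|h_n\|^2,\qquad\int|d||h_n|=O(\|h_n\|^2),\qquad\nu(h_n)=O(\|h_n\|^2). \tag{3.1}
$$

(ii) *Truncation.* Put $q_n=h_n\chi_{X^\tau}$ and $w_n=h_n-q_n\in B$. By (3.1),

$$
\|q_n\|_1\le\frac1\tau\int|d||h_n|=O(\|h_n\|^2),\qquad\|q_n\|^2\le\|h_n\|_\infty\|q_n\|_1=o(\|h_n\|^2).
$$

Therefore $\nu(w_n)\le\nu(h_n)+\int g|q_n|=o(\|h_n\|)$. In case (b) the same bound gives $\nu(w_n)=O(\|h_n\|^2)$.

(iii) *Correction.* Take $k$ from Lemma 2.2 for the given $\tau$, with $\omega=0$ in case (a) and an arbitrary $\omega>0$ in case (b). Then

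$$
v_n=w_n+k(\zeta(w_n))\in C^\tau,\qquad\|v_n-h_n\|=o(\|h_n\|).
$$

By (2.1) and the sublinearity of $\rho$,

$$
\rho(v_n)\le1+c\,\nu(w_n)/t_0=1+o(1).
$$

Also $\int|d||v_n|\le\int|d||h_n|+\omega\,\nu(w_n)$. Together with (3.1), these estimates give

$$
\sigma_\tau\le\limsup_n\frac{Q(v_n)+\Theta(v_n)}{\|v_n\|^2}\le\gamma+\limsup_n\frac{2\omega\,\nu(w_n)}{\|h_n\|^2}.
$$

The last term is zero in case (a), and it tends to zero with $\omega$ in case (b). □

Theorems 2.1 and 3.1 together give the main result.

**COROLLARY 3.2.** *Under* (H1)–(H4) *we have $\gamma=\sigma$, for every choice of $\varepsilon$ in* (2.6)*. Thus quadratic growth is equivalent to* (1.3).

*Suppose in addition that no bound is nearly active, that is, the sets $\{0<a\le\varepsilon\}$ and $\{0<b\le\varepsilon\}$ are null for some $\varepsilon>0$. Then*

$$
\gamma=\lim_{\tau\downarrow0}\ \inf\{Q(h):h\in C^\tau,\ \|h\|=1\},
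$$

*and quadratic growth is equivalent to* (1.2).

*Proof.* Only the second part remains. For the given $\varepsilon$, the function $\rho$ vanishes on $\mathcal R_0$, and so does $\Theta$. □

Nearly active bounds can also be used without changing $Q$, by imposing sign conditions on them. For each $\kappa$ and small $t$, the cone in the next theorem lies in $C^\tau$. Hence (1.2) implies its hypothesis (3.2).

**THEOREM 3.3.** *Assume* (H1), (H2), (H3)(a) *and* (H4)*, and let $\delta>0$. Suppose that for every $\kappa>0$ there is $t_\kappa>0$ such that*

$$
Q(h)\ge\delta\|h\|^2\qquad\forall h\in C^{\kappa t}\cap\mathcal R_t,\quad0<t<t_\kappa. \tag{3.2}
$$

*Then $\gamma\ge\delta$.*

*Proof.* Assume $\gamma<\infty$, and let $(h_n)$ be the sequence in (3.1). Take $k,c,t_0$ from Lemma 2.2 with $\tau=\omega=0$. Put $K=2+2c(1+\|g\|)$ and fix $\beta\in(0,1/K)$.

(i) *Choice of a scale.* Take $R,\theta$ from Lemma 2.4 for $A=\gamma+\beta$ and $\beta$. Choose $\Lambda\ge1$ so that $\mu(X)^{1/2}\le\beta\theta\Lambda$, and so that $\|g\chi_S\|\le\beta\theta$ whenever $\mu(S)\le\Lambda^{-2}$.

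For large $n$, apply Lemma 2.4 to $h_n$ at the level $\Lambda\|h_n\|$. This yields $s_n$ and $v_n\in B\setminus\{0\}$ with $\Phi(v_n)\le(\gamma+2\beta)\|v_n\|^2$. The set $\{|h_n|>\Lambda\|h_n\|\}$ has measure at most $\Lambda^{-2}$. It supports $h_n-v_n$ for type (I) and $v_n$ for type (II). With (3.1), we obtain $\nu(v_n)\le2\beta\|v_n\|$ for large $n$.

Put $t_n=\|h_n\|/\Lambda$ for type (I), and $t_n=s_n<\|h_n\|_\infty$ for type (II). In both cases

$$
t_n\to0,\qquad\|v_n\|_\infty\le R\Lambda^2t_n,\qquad\|v_n\chi_{\{|v_n|\le t_n\}}\|\le\beta\|v_n\| .
$$

(ii) *Passage to the cone.* If $\kappa$ is large enough, independently of $n$, then

$$
\|v_n\chi_{X^{\kappa t_n}}\|^2\le\frac{R\Lambda^2}{\kappa}\int|d||v_n|\le\frac{R\Lambda^2(\gamma+2\beta+M)}{2\kappa}\,\|v_n\|^2\le\beta^2\|v_n\|^2 .
$$

Let $w_n$ equal $v_n$ on $\{|v_n|>t_n\}\setminus X^{\kappa t_n}$ and zero elsewhere. Then

$$
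\|w_n-v_n\|\le2\beta\|v_n\|,\qquad\nu(w_n)\le2\beta(1+\|g\|)\|v_n\| .
$$

Where $w_n<0$ we have $a\ge|w_n|>t_n$, and where $w_n>0$ we have $b>t_n$. So $w_n\in\mathcal R_{t_n}$.

For large $n$, the function $w_n+k(\zeta(w_n))$ therefore belongs to $C^{\kappa t_n}\cap\mathcal R_{t_n}$. Its distance from $v_n$ is at most $K\beta\|v_n\|$. Now (3.2) gives

$$
\delta(1-K\beta)^2\le\gamma+2\beta+3MK\beta .
$$

Let $\beta\to0$. □

**REMARK 3.4.** *The term $\Theta$ cannot be omitted, and both sufficient conditions are strictly weaker than* (1.2).

Let $X=(0,2)$ with Lebesgue measure, $m=0$, $u_a=0$, $u_b=3$, $\bar u(x)=(x-1)^+$ and $\varepsilon=1$. For $0<x<1$ write $h_1(x)=h(x)$ and $h_2(x)=h(x+1)$. Given $0<\alpha\le2$, define

$$
J(\bar u+h)=\int_0^1\Big[\alpha x\,h_1+\tfrac12(h_1^2+h_2^2)+2h_1h_2\Big]dx .
$$

Then $Q(h)=\|h\|^2+4\int_0^1h_1h_2\,dx$, and (H1)–(H4) hold. If $\rho(h)<\infty$, then $h_1\ge0$ and $h_2^-\le\rho(h)x$. Hence

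$$
Q(h)+\Theta(h)\ge\|h\|^2-(4-2\alpha)\int_0^1h_1h_2^-\,dx\ge(\alpha-1)\|h\|^2 .
$$

The choice $h_1=-h_2=x\chi_{(0,s)}$ belongs to $B\cap C^\tau$ for small $s$. It gives $Q(h)=-\|h\|^2$ and $\Phi(h)=(\alpha-1)\|h\|^2$. Consequently (1.2) fails for every $\alpha$, while $\gamma=\sigma=\alpha-1$.

Thus $\bar u$ has quadratic growth for $\alpha>1$ and is not a local solution for $\alpha<1$. Neither $Q$ nor the family of cones $\{C^\tau\}$ depends on $\alpha$, so these data alone cannot decide optimality.

Now replace $\alpha x$ by $\sqrt x$ in $J$. Condition (1.2) still fails. But $h\in C^{\kappa t}\cap\mathcal R_t$ implies $h_1=0$ for $x>\kappa^2t^2$ and $h_2\ge0$ for $x\le t$. So $h_1h_2\ge0$ when $t\le\kappa^{-2}$, and (3.2) holds with $\delta=1$.

**REMARK 3.5.** *Assumption* (H4) *cannot be omitted from Theorem 2.1, even when no bound is nearly active.*

Let $X=(0,1)$, $m=0$, $u_a=\bar u=0$, $u_b=1$ and $\varepsilon=1/2$. For $n\ge1$ put

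$$
x_n=e^{-n(n-1)/2},\qquad S_n=(x_{n+1},x_n),\qquad\phi_n(x)=(nx)^{-1/2}\chi_{S_n}(x).
$$

Each $\phi_n$ is bounded, and the family is orthonormal. Let $d=4/n$ on $S_n$ and

$$
J(u)=\int du+\frac12\|u\|^2-\sum_n\Big(\int\phi_nu\Big)^2 .
$$

Assumptions (H1)–(H3) hold, as do (A1)–(A3) of [3]. Let $0\le u\le1$ and $q=\int_{S_n}u$. Since $x^{-1/2}$ is decreasing,

$$
\Big(\int\phi_nu\Big)^2\le\frac1n\Big(\int_0^qx^{-1/2}dx\Big)^2=\frac{4q}{n}=\int_{S_n}du .
$$

Hence $J(u)\ge\frac12\|u\|^2$ for every feasible $u$, and $\gamma\ge1$. However, $\phi_n\in C^\tau$ for $n\ge4/\tau$, with $Q(\phi_n)=-1$ and $\rho(\phi_n)=0$. So $\sigma\le-1$.

Under (H1)–(H3) alone, the equality $\gamma=\sigma$ is restored if $\rho$ is replaced by $\max\{\rho,\|\cdot\|_\infty/\eta\}$ and the supremum is also taken over $\eta>0$. Indeed, $\|v_n\|_\infty\to0$ in the proof of Theorem 3.1, and in the proof of Theorem 2.1 Lemma 2.3 then applies directly to the normalized $h_n$. That version is little more than growth of the quadratic model on a small ball. Lemma 2.4 is what removes the ball from the condition.

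## 4. Application to some optimal control problems

In both problems below, $\bar u$ is a feasible control with multiplier $\bar\lambda$ and state $\bar y$. The corollaries follow from Corollary 3.2 and the verification in Section 5.

### 4.1. Optimal control of ODEs with delays in the control

Let $X=(0,T)$, and let $0=r_0<r_1<\dots<r_\ell$ be delays, not necessarily commensurable. Extend controls by zero to negative times and put

$$
(Du)(t)=\big(u(t-r_0),\dots,u(t-r_\ell)\big).
$$

Consider (P) with

$$
J(u)=\psi_0(y_u(T)),\qquad G_j(u)=\psi_j(y_u(T)),\qquad y_u'=F(t,y_u,Du),\quad y_u(0)=y_0 .
$$

The state is vector valued, $F=F(t,y,U)$ and the $\psi_j$ are of class $C^2$, and $\bar y$ is assumed to exist on $[0,T]$. Let $\Psi=\psi_0+\sum_j\bar\lambda_j\psi_j$. With all derivatives evaluated along $(\bar y,D\bar u)$, define $\bar\varphi$ and $z_h$ by

$$
-\bar\varphi'=F_y^\top\bar\varphi,\quad\bar\varphi(T)=\nabla\Psi(\bar y(T)),\qquad\quad z_h'=F_yz_h+F_UDh,\quad z_h(0)=0 .
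$$

Put $H=\bar\varphi(t)\cdot F(t,y,U)$. Then

$$
d=D^*H_U,\qquad Q(h)=\Psi''(\bar y(T))\,z_h(T)^2+\int_0^TH''_{(y,U)}\,(z_h,Dh)^2\,dt. \tag{4.1}
$$

The products $h(t-r_i)h(t-r_j)$ in (4.1) are in general neither local nor compact.

**COROLLARY 4.1.** *If the multiplier is unique, then $\gamma=\sigma$, with $d$ and $Q$ given by* (4.1)*. In particular, quadratic growth is then equivalent to* (1.3).

### 4.2. Optimal control in the coefficient of an elliptic equation

Let $X=\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary. Let $0<u_a<u_b$ and $V$ be constants, $f_0,y_d\in L^2(\Omega)$ and $\psi\in C^2(\mathbb R)$. Consider (P) with $m=m_1=1$ and

$$
J(u)=\frac12\|y_u-y_d\|^2+\int\psi(u),\qquad G_1(u)=\int u-V,
$$

where $y_u\in H_0^1(\Omega)$ solves $-\operatorname{div}(u\nabla y_u)=f_0$. Define $\bar\varphi,z_h\in H_0^1(\Omega)$ by

$$
-\operatorname{div}(\bar u\nabla\bar\varphi)=\bar y-y_d,\qquad-\operatorname{div}(\bar u\nabla z_h)=\operatorname{div}(h\nabla\bar y),
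$$

and put

$$
d=\psi'(\bar u)+\bar\lambda-\nabla\bar y\cdot\nabla\bar\varphi,\qquad Q(h)=\int\big[\psi''(\bar u)h^2+z_h^2-2h\,\nabla z_h\cdot\nabla\bar\varphi\big]. \tag{4.2}
$$

**COROLLARY 4.2.** *Assume that $\nabla\bar y$ and $\nabla\bar\varphi$ are bounded, and that*

$$
\operatorname*{ess\,inf}_{\{\bar u<u_b\}}|d|=\operatorname*{ess\,inf}_{\{\bar u>u_a\}}|d|=0. \tag{4.3}
$$

*Then $\gamma=\sigma$. If moreover $\bar u$ takes only the values $u_a$ and $u_b$, then quadratic growth is equivalent to* (1.2).

For such two-valued controls the regularity assumption [3, (2.1)] cannot hold, because a bound is active almost everywhere.

## 5. Verification of the assumptions

(i) *Multiplication plus compact operators.* Multiplication by a bounded function is bounded on every $L^p(X)$. A compact symmetric form is a norm limit of finite sums $\sum_ic_i(\int\phi_ih)(\int\phi_ik)$ with $\phi_i\in L^\infty(X)$. These sums satisfy the first bound in (2.5) for every $p$. Thus (H4) holds for the classical Hessians, and it is preserved under compact perturbations.

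(ii) *The problem with delays.* Let $u=\bar u+h$ with $\|h\|_\infty$ small. By Gronwall's lemma, $y_u$ exists on $[0,T]$ and depends continuously on $u$, and $w=y_u-\bar y$ satisfies

$$
\|w\|_\infty+\|z_h\|_\infty\le C\|h\|_1,\qquad\|w-z_h\|_\infty\le C\|h\|^2 .
$$

Hence $\psi_j(y_u(T))=\psi_j(\bar y(T))+\psi_j'(\bar y(T))z_h(T)+O(\|h\|^2)$, and the linear term is continuous on $L^1(0,T)$. This proves (H1) with bounded $g_j$. So (H3)(b) holds when the multiplier is unique.

Integrating $(\bar\varphi\cdot w)'$ gives

$$
\bar\varphi(T)\cdot w(T)=\int_0^T\big[H(t,y_u,Du)-H(t,\bar y,D\bar u)-H_yw\big]\,dt .
$$

Insert this in the Taylor expansion of $L(u)=\Psi(y_u(T))$ and expand $H$ to second order. The remainders are $o(\|h\|^2)$, because the second derivatives are uniformly continuous on compact sets. Replacing $w$ by $z_h$ in the quadratic terms costs $O(\|h\|^3)$. This proves (H2) and (4.1).

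Finally, $h\mapsto(z_h,Dh)$ is bounded on every $L^p$, and $|z_h(T)|\le C\|h\|_1$. Hölder's inequality gives (H4) with $\tilde Q=Q$.

(iii) *The elliptic problem.* For $\|h\|_\infty\le u_a/2$, the difference $w=y_{\bar u+h}-\bar y$ satisfies

$$
-\operatorname{div}((\bar u+h)\nabla w)=\operatorname{div}(h\nabla\bar y),\qquad-\operatorname{div}(\bar u\nabla(w-z_h))=\operatorname{div}(h\nabla w).
$$

Since $\nabla\bar y$ is bounded, the energy estimate gives $\|\nabla w\|\le C\|h\|$ and $\|\nabla(w-z_h)\|\le C\|h\|_\infty\|h\|$. Moreover,

$$
\int(\bar y-y_d)\,w=\int\bar u\,\nabla\bar\varphi\cdot\nabla w=-\int h\,(\nabla\bar y+\nabla w)\cdot\nabla\bar\varphi .
$$

As $\nabla\bar\varphi$ is bounded and $G_1$ is affine, (H1) and (H2) follow, with $d$ and $Q$ as in (4.2). Here $g_1=1$, and (4.3) excludes every multiplier $\bar\lambda+s$ with $s\ne0$. So (H3)(b) holds.

For (H4), define $P\xi=\nabla z$, where $z\in H_0^1(\Omega)$ solves $-\operatorname{div}(\bar u\nabla z)=\operatorname{div}\xi$. Meyers' theorem [12] states that, for a bounded smooth domain and a bounded measurable uniformly elliptic coefficient, $P$ is bounded on $L^p(\Omega)^N$ for some $p>2$. Since $P$ is self-adjoint on $L^2(\Omega)^N$, it is also bounded in the norm of $L^{p'}(\Omega)^N$.

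Now $\nabla z_h=P(h\nabla\bar y)$. By Poincaré's inequality, $h\mapsto(z_h,\nabla z_h)$ is bounded in both $L^p$ and $L^{p'}$. Hölder's inequality gives (H4) with $\tilde Q=Q$.
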